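# Linear Scaling of the SGD Stability Threshold Is Universal Exactly for the Even Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Near an interpolating minimum, the largest learning rate at which stochastic gradient descent (SGD) is stable in mean square grows linearly with the batch size, until it approaches the limit set by the sharpness. We ask whether this law belongs to SGD or to the mean square. We measure stability by the $p$-th moment of the iterates, where $p=0$ stands for almost sure behavior. We prove that the law holds, with an error bound that is uniform over loss surfaces, if and only if $p$ is a positive even integer. For every other $p$, there are least squares problems whose critical learning rate stays essentially constant over an arbitrarily long range of batch sizes, arbitrarily far below the threshold of gradient descent. The cause is the failure of the Hardy–Littlewood majorant property for entrywise powers of the Hessian coherence matrix. For the first moment we also give a problem in the plane whose critical learning rate is of order $\sqrt{B/n}$ at every batch size $B$.

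## 1 Introduction

SGD can settle at a minimum only if its learning rate is small enough for the loss surface there. This constraint is a standard explanation for the preference of SGD for flat minima (Wu et al., 2018). For gradient descent (GD) it reads $\eta\le 2/\lambda_1(H)$, where the *sharpness* $\lambda_1(H)$ is the top eigenvalue of the Hessian. For SGD it also involves the batch size $B$. Two rules for transferring a learning rate between batch sizes are in common use: $\eta\propto B$ (Goyal et al., 2017) and $\eta\propto\sqrt B$ (Hoffer et al., 2017).

Dexter et al. (2024) studied this constraint through a *coherence matrix* built from the per-sample Hessians. They suggested that the hyperparameters decouple from the geometry, so that the critical learning rate at one batch size predicts it at the others through the ratio $\eta^2/B$. Three notions of stability occur in their work. The main theorem is stated for the first moment of the iterates, its proof bounds the second moment, and the experiments follow individual trajectories.

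In this paper we ask: *for which notions of stability does the threshold transfer between batch sizes, whatever the geometry of the Hessians?* One might expect the notion of stability to affect only the constants. Instead, the answer depends on whether the order of the moment is an even integer.

**Contributions:**

- For every even $p\ge2$, the $p$-th moment threshold scales linearly with $B$, with relative error $O_p(\eta\lambda_1(H))$ (Theorem 1). The Hessians are arbitrary positive semidefinite matrices, and the bound does not depend on the dimension or the sample size.
- For every other $p\ge0$, the threshold can be flat in $B$ while $\eta\lambda_1(H)$ is arbitrarily small (Theorem 2). This includes almost sure stability. SGD then behaves as if the Hessian had a large eigenvalue that it does not have.
- For the first moment, the square-root law of Dexter et al. is, up to constants, the true boundary of a two-dimensional least squares problem at all batch sizes (Theorem 3). By Theorem 1 this cannot happen for an even moment.

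**Related Work:** For the mean square, a linear regime followed by saturation is well established (Jain et al., 2018; Ma et al., 2018; Valeyre, 2026). The closest result to ours is the exact mean-square threshold of Mulayoff & Michaeli (2024). Ma & Ying (2021) characterize the stability of moment tensors by an implicit condition. We compare with both in Section 3.2.1. Chang & Khanna (2025) extend the coherence analysis to sharpness-aware minimization.

Other orders matter for two reasons. Individual runs are governed by the Lyapunov exponent, which is the case $p=0$ (Ziyin et al., 2023; Chemnitz & Engel, 2024; Meterez et al., 2026). With label noise, and under nondegeneracy assumptions, the order at which moment stability is lost is the tail index of the iterates. Gürbüzbalaban et al. (2021) and Damek & Mentemeier (2024) prove monotonicity properties of this index for Gaussian and rotation-invariant data. It is known that different orders have different thresholds. We know of no earlier result that they obey different scaling laws.

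Our counterexamples borrow two ideas. The first is the failure of the majorant property at non-even exponents (Hardy & Littlewood, 1935; Boas, 1962), amplified by the product construction that Bachelis (1973) credits to Katznelson; see Green & Ruzsa (2004). The second is to bound a Lyapunov exponent from below by averaging over a parameter, as in Herman (1983).

## 2 Problem Formulation

We use the setting of Dexter et al. (2024). The loss is $\frac1n\sum_i\ell_i(w)$, the point $w^*=0$ minimizes every $\ell_i$, and $H_i=\nabla^2\ell_i(0)\in\mathbb R^{d\times d}$ is positive semidefinite (PSD). The dynamics fix the kernel of $H=\frac1n\sum_iH_i$, so we assume $H\succ0$. A *least squares problem* has $\ell_i(w)=\frac12(x_i^Tw)^2$. In that case $H_i=x_ix_i^T$ and the linearization is exact.

**Definition 1 (Linearized SGD Dynamics).** For $\eta>0$ and $B\in[n]$, let
$$\hat J=I-\frac\eta B\sum_{i=1}^n\xi_iH_i,$$
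where the $\xi_i$ are independent Bernoulli variables of mean $B/n$. Then $w_T=\Pi_Tw_0$, where $\Pi_T=\hat J_T\cdots\hat J_1$ is a product of independent copies of $\hat J$.

For a random matrix $X$, write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ if $p>0$, and $\|X\|_{L^0}=\exp\mathbb E\log\|X\|$. Here $\|\cdot\|$ is the spectral norm.

**Definition 2 (Critical Learning Rate).** For $p\ge0$, let
$$\chi_p(\eta,B)=\lim_{T\to\infty}\frac1T\log\|\Pi_T\|_{L^p},\qquad \eta_p(B)=\inf\{\eta>0:\chi_p(\eta,B)>0\}.$$

By submultiplicativity, the limit exists and equals the infimum over $T$. It is nondecreasing in $p$. Almost surely $\frac1T\log\|\Pi_T\|\to\chi_0$ (Furstenberg & Kesten, 1960), so $\eta_0(B)$ is where individual runs first diverge exponentially.

**Definition 3 (Linear Scaling Law).** The *linear scaling law holds at order $p$* if there is a constant $C_p$ such that, for all $d$, $n$, $\{H_i\}$ and $1\le B\le B'\le n$,
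$$\left|\frac1{\eta_p(B')}-\frac B{B'}\cdot\frac1{\eta_p(B)}\right|\le C_p\,\lambda_1(H).\tag{1}$$

Equivalently, the ratio of $\eta_p(B')$ to the linear prediction $\frac{B'}B\eta_p(B)$ differs from one by at most $C_p\,\eta_p(B')\lambda_1(H)$. So the law says that linear scaling is accurate until the learning rate becomes comparable to the GD threshold.

## 3 The Role of the Moment Order in SGD Stability

We first explain informally why even orders are special. We then state the law for even orders, and show that it extends to no other order. All proofs are in Appendix A.

### 3.1 Entrywise Powers of the Coherence Matrix

The coherence matrix of Dexter et al. is $S_{il}=\|H_i^{1/2}H_l^{1/2}\|_F$. For least squares, $S_{il}=|G_{il}|$ with $G_{il}=x_i^Tx_l$, and
$$\|H_{i_m}\cdots H_{i_1}\|=\|x_{i_1}\|\,\|x_{i_m}\|\prod_{s<m}S_{i_{s+1}i_s}.$$
The $p$-th moment of a product of sampled Hessians is therefore governed by the entrywise power $S^{\circ p}$. If $k$ steps of the mean dynamics separate two samples, $G$ is replaced by $G(k)_{il}=x_i^T(I-\eta H)^kx_l$.

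**First Setting:** Let $p$ be even, so that $S^{\circ p}=G^{\circ p}$. If $\eta\lambda_1(H)\le1$, then $(1-\eta\lambda_1(H))^kG\preceq G(k)\preceq G$. Entrywise integer powers preserve the order of PSD matrices. Hence the top eigenvalue of $G(k)^{\circ p}$ cannot change faster than the sharpness allows.

**Second Setting:** Let $p<2$, and let $A$ be a symmetric $N\times N$ Hadamard matrix. The matrix $cA+|c|\sqrt N I$ is PSD for either sign of $c$. Its diagonal contributes order $N^{p/2}$ to a row sum of $S^{\circ p}$, while the other entries contribute order $N$. So the $p$-th moment does not see the diagonal that makes the matrix PSD. Different eigenspaces of $H$ can then contribute to $G(k)$ with opposite signs, and a signed combination of slow modes can imitate a fast one.

### 3.2 Linear Scaling for Even Moments

**Theorem 1.** *The linear scaling law holds at every even order $p\ge2$. More precisely, for every family $\{H_i\}$ there is $\kappa_p>0$ such that*
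$$\left|\frac1{\eta_p(B)}-\frac{\kappa_p}B\right|\le C_p\,\lambda_1(H)\quad\text{for all }B\in[n],$$
*where $C_p$ depends only on $p$.*

Since $\eta_p(B)\le2/\lambda_1(H)$, it follows that $\eta_p(B)$ equals $\min\{B\,\eta_p(1),\,1/\lambda_1(H)\}$ up to factors depending only on $p$. For even moments the geometry does decouple from the hyperparameters, through the ratio $\eta/B$.

#### 3.2.1 Comparison to prior work

For batches of fixed size, Mulayoff & Michaeli (2024) express $2/\eta_2(B)$ as the top eigenvalue of a matrix that is affine in $1/B$. The case $p=2$ of Theorem 1 follows from the Bernoulli version of their formula, and we do not claim it as new. For $p\ge4$, the condition of Ma & Ying (2021) has degree $p$ in $\eta$ and couples up to $p$ samples of a batch. Our proof starts from the same tensors. It shows that all terms involving two or more distinct samples have relative size $O_p(\eta\lambda_1(H))$.

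### 3.3 Optimality of Theorem 1

**Theorem 2.** *Let $p\ge0$ and $p\notin\{2,4,6,\dots\}$. For every $\epsilon\in(0,\frac1{10}]$ and $M\in\mathbb N$, there are a least squares problem and a batch size $B_0\le\epsilon n/M$ such that*
$$\lambda_1(H)\le\epsilon\qquad\text{and}\qquad 2-\epsilon\le\eta_p(jB_0)\le2+\epsilon\quad\text{for }j=1,\dots,M.$$
*If $p<2$, one problem does this for all orders in $[0,p]$ simultaneously.*

GD is stable on this problem for all $\eta\le2/\epsilon$. Yet throughout the given range of batch sizes, SGD has nearly the threshold of GD at sharpness one. For $B=B_0$ and $B'=2B_0$, the left side of (1) exceeds $1/5$, while the right side is at most $C_p\epsilon$.

**Corollary 1.** *The linear scaling law holds at order $p\ge0$ if and only if $p$ is a positive even integer.*

For $p<2$ the effect is visible in individual runs. With batch size $B_0$ and any $\eta\le2-\epsilon$, SGD converges exponentially, both almost surely and in $p$-th moment. With a batch $M$ times larger, it diverges exponentially almost surely, for a set of learning rates of positive measure below $2+\epsilon$. On the same problem and range, Theorem 1 shows that the mean-square threshold is linear in $B$ with relative error $O(\epsilon)$.

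## 4 Square-Root Scaling of the First Moment

Theorem 2 uses a very large dimension. At $p=1$, two dimensions suffice to break linear scaling. Let $\sigma=\lambda_1(S)/\max_i\lambda_1(H_i)$ be the coherence measure of Dexter et al.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For every even $n\ge4$, there is a least squares problem with $n$ samples in $\mathbb R^2$, sharpness $18/5$ and $1\le\sigma\le5$, such that for all $B\in[n]$,*
$$c\sqrt{B/n}\le\eta_1(B)\le C\sqrt{B/n},\qquad \tfrac59\,B/n\le\eta_2(B)\le5\,B/n.$$

The boundary proposed by Dexter et al. is $\min\{2,\sigma(n/B-1)^{-1/2}\}/\lambda_1(H)$; see Appendix B. On this problem it matches the first-moment threshold up to constants at every batch size, including $B\ll n$.

In the example, the first-order effects of growth and damping cancel. What remains per step is a growth of order $\eta^2$ from the discreteness of time, and a contraction of order $B/n$ from partial cancellation when a large sample is drawn.

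## 5 Conclusion

Linear scaling of the stability threshold is a universal property of the even moments of SGD, and of no other order. Our counterexamples are finely tuned worst cases, and we make no claim that trained networks resemble them. Some questions remain:

- We have not bounded the dimension or $B_0$ in Theorem 2. For non-even $p>1$, does (1) hold with a constant that grows only like $\log d$?
- Can almost sure stability violate (1) in a fixed dimension?
- Which conditions on the coherence matrix restore linear scaling at all orders?

## References

- G. Bachelis. On the upper and lower majorant properties in $L^p(G)$. *Quart. J. Math.* 24, 1973.
- R. Boas. Majorant problems for trigonometric series. *J. Analyse Math.* 10, 1962.
- W.-K. Chang, R. Khanna. A unified stability analysis of SAM vs SGD. arXiv:2511.17378, 2025.
- D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
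- E. Damek, S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868, 2024.
- G. Dexter, B. Ocejo, S. Keerthi, A. Gupta, A. Acharya, R. Khanna. A precise characterization of SGD stability using loss surface geometry. *ICLR*, 2024.
- H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31, 1960.
- P. Goyal et al. Accurate, large minibatch SGD. arXiv:1706.02677, 2017.
- B. Green, I. Ruzsa. On the Hardy–Littlewood majorant problem. *Math. Proc. Cambridge Philos. Soc.* 137, 2004.
- M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- G. Hardy, J. Littlewood. Notes on the theory of series XIX. *Quart. J. Math.* 6, 1935.
- M. Herman. Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.* 58, 1983.
- E. Hoffer, I. Hubara, D. Soudry. Train longer, generalize better. *NeurIPS*, 2017.
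- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR* 18, 2018.
- C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
- S. Ma, R. Bassily, M. Belkin. The power of interpolation. *ICML*, 2018.
- A. Meterez et al. A defense of the quadratic model. arXiv:2607.21716, 2026.
- R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.
- V. Protasov. The generalized joint spectral radius: a geometric approach. *Izv. Math.* 61, 1997.
- S. Valeyre. Critical step size of stochastic gradient descent for a linear neuron. arXiv:2611.30880, 2026.
- L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. *NeurIPS*, 2018.
- L. Ziyin, B. Li, T. Galanti, M. Ueda. The probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

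## A Proofs

### A.1 Proof preliminaries

**Notation:** In the constructions we use $q=B/n$ and the *weights* $W_i=H_i/n$, so that
$$H=\sum_iW_i,\qquad \hat J=I-\frac\eta q\sum_i\xi_iW_i.$$
This form makes sense for every $q\in(0,1]$, and it is unchanged by appending zero weights.

**Lemma 1.** *Let $p\ge1$, $\theta\in(0,1]$ and $B'\ge B$. Then $e^{\chi_p(\theta\eta,B')}\le1-\theta+\theta e^{\chi_p(\eta,B)}$. In particular, $\chi_p(\eta,B)\le0$ implies $\eta_p(B')\ge\eta$. Moreover, $\eta_p(B)\le2/\lambda_1(H)$.*

*Proof.* Draw batches with parameter $B'$, and keep each member with probability $B/B'$. The product for the original batches is the conditional expectation of the product for the thinned ones. By Jensen's inequality, $\chi_p(\eta,B')\le\chi_p(\eta,B)$. Taking $B'=n$ gives the last claim.

Next, $\hat J(\theta\eta)=(1-\theta)I+\theta\hat J(\eta)$. For any $\varrho>e^{\chi_p(\eta,B)}$ there is $C$ with $\|\Pi_l(\eta)\|_{L^p}\le C\varrho^l$ for all $l$. Expanding the product gives $\|\Pi_T(\theta\eta)\|_{L^p}\le C(1-\theta+\theta\varrho)^T$. ∎

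The next lemma is a form of the known tensor formula (Protasov, 1997; Ma & Ying, 2021). Let $\mathcal C$ be the cone of finite sums $\sum_z z^{\otimes p}$ with $z\in\mathbb R^d$.

**Lemma 2.** *Let $p\ge2$ be even. Let $J_1,J_2,\dots$ be i.i.d. symmetric matrices taking finitely many values, and put $\mathcal T=\mathbb EJ_1^{\otimes p}$. Then*
$$\rho:=\lim_T\big(\mathbb E\|J_T\cdots J_1\|^p\big)^{1/T}=\|\mathcal T\|=\sup_{0\ne v\in\mathcal C}\frac{\langle v,\mathcal Tv\rangle}{\|v\|^2}.$$

*Proof.* Since $\mathcal T$ is symmetric, $\|\mathcal T\|^T=\|\mathcal T^T\|\le\mathbb E\|J_T\cdots J_1\|^p$. So $\|\mathcal T\|\le\rho$, and we may assume $\rho>0$. For $v_0=\sum_le_l^{\otimes p}$,
$$\langle v_0,\mathcal T^Tv_0\rangle=\mathbb E\sum_{l,l'}(J_T\cdots J_1)_{ll'}^p\ge d^{-p}\,\mathbb E\|J_T\cdots J_1\|^p\ge d^{-p}\rho^T.$$
The Cesàro averages of $\rho^{-T}\mathcal T^Tv_0$ lie in $\mathcal C$. They converge to the projection of $v_0$ onto $\ker(\mathcal T-\rho I)$, which is nonzero by the display. So the supremum is at least $\rho$. ∎

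**Lemma 3.** *(i) Let $P$ be a polynomial whose lexicographically leading term has coefficient $c$ and total degree $m$. For $\zeta$ uniform on $[0,1]^N$,*
$$\mathbb E\log|P(\zeta)|\ge\log|c|-m\log(2e).$$
*(ii) Let $Y$ be a univariate polynomial of degree at most $k$. For $\eta$ uniform on a subinterval of $[2,3]$ of length $b$,*
$$\mathbb E\log|Y(\eta)|\ge\log|Y(0)|-k\log(12e/b).$$

*Proof.* Let $t$ be uniform on an interval of length $b$. Then $\mathbb E\log|t-z|\ge\log(b/2e)$ for all $z\in\mathbb C$, the minimum being at the midpoint. For (i), factor $P$ in $\zeta_1$, integrate, and apply induction to its leading coefficient in $\zeta_1$. For (ii), assume $Y(0)\neq0$ and write $Y=Y(0)\prod(1-\eta/z)$. A factor with $|z|\ge6$ has modulus at least $1/2$. Any other factor has mean logarithm at least $\log(b/2e)-\log6$. ∎

The next lemma is a matrix form of the Boas–Bachelis counterexamples.

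**Lemma 4.** *Let $p\ge1$ not be an even integer, and let $\tau>0$. For some $N$ there are symmetric $N\times N$ matrices $A,D$ with $D\pm A\succeq0$ such that, for all $i$,*
$$\frac1N\sum_l|A_{il}|^p=1,\qquad\frac1N\sum_l|D_{il}|^p\le\tau^p.$$
*If $p<2$, we may take $N\ge4$, $A_{il}=\pm1$ and $D=\sqrt NI$.*

*Proof.* For $p<2$, take a large Sylvester–Hadamard matrix. The second average is then $N^{p/2-1}$.

For $p>2$, put $\psi(t)=|\cos t|^{p-2}\cos t$ and $I_k=\int_0^{2\pi}\psi(t)\cos kt\,dt$. Integrating $(|\cos t|^p)'=-p\psi(t)\sin t$ by parts against $\sin2kt$ gives
$$(p+2k)I_{2k+1}=(p-2k)I_{2k-1}.$$
As $I_1>0$, we get $I_\nu<0$ for $\nu=2\lceil p/2\rceil+1$. The derivative of $\int|\cos t+s\cos\nu t|^pdt$ at $s=0$ is $pI_\nu$. So for small $s>0$, the function $\cos t-s\cos\nu t$ has a larger $L^p$ norm than $\cos t+s\cos\nu t$.

Evaluate these two functions at $t=2\pi(i-l)/N_0$ to define circulant matrices $A$ and $D$, respectively. Then $D\pm A\succeq0$. For large $N_0$, the rows of $A$ have larger $\ell^p$ norm than those of $D$. Kronecker powers make the ratio arbitrarily large. They preserve the PSD condition, because
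$$2(D\otimes D'\pm A\otimes A')=(D+A)\otimes(D'\pm A')+(D-A)\otimes(D'\mp A').$$
Finally, rescale both matrices. ∎

The last lemma shows that small eigenvalues with signed coefficients can imitate the eigenvalue one. Put $\eta_-=2-\epsilon$ and $\mathcal I=[2+\epsilon/2,\,2+\epsilon]$.

**Lemma 5.** *For every $\epsilon\in(0,\frac1{10}]$ and $K\in\mathbb N$, there are finitely many $\mu_r\in[\epsilon/4,\epsilon/2]$ and $c_r\in\mathbb R$ such that $f_\eta(k)=\sum_rc_r(1-\eta\mu_r)^k$ satisfies*
$$\sum_{k\ge0}|f_{\eta_-}(k)|\le\frac2\epsilon,\qquad|f_\eta(k)-(1-\eta)^k|\le\frac14\quad(0\le k\le K,\ \eta\in\mathcal I).$$

*Proof.* The sequences $((1-\eta_-\mu)^k)_{k\ge0}$ with $\mu\in[\epsilon/4,\epsilon/2]$ span a dense subspace of $\ell^1$. Indeed, a bounded sequence annihilating them defines a power series that vanishes on an interval inside the unit disc.

The sequence $((1-\eta_-)^k)_k$ has $\ell^1$ norm $1/\epsilon$. Choose $f_{\eta_-}$ within $\ell^1$ distance $3^{-K}/4$ of it. With $\theta=\eta/\eta_-\in[1,2]$, every real $\mu$, including $\mu=1$, satisfies
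$$(1-\eta\mu)^k=\sum_{l=0}^k\binom kl\theta^l(1-\theta)^{k-l}(1-\eta_-\mu)^l.$$
The absolute values of the coefficients sum to at most $3^k$, which gives the second bound. ∎

### A.2 Proofs

**Proof of Theorem 1**

Write $\lambda=\lambda_1(H)$. All constants in this proof depend only on $p$.

*Step 1: the single-sample threshold.* Let $0\ne v=\sum_zz^{\otimes p}\in\mathcal C$. For an operator $X$ on $(\mathbb R^d)^{\otimes k}$, put $[X]=\langle v,(X\otimes I^{\otimes(p-k)})v\rangle$. Thus
$$[A_1\otimes\dots\otimes A_k]=\sum_{z,z'}(z^Tz')^{p-k}\prod_lz^TA_lz'.$$
This expression is symmetric in the $A_l$, and it is nonnegative when they are PSD. Let $\phi(u,y)=(u-y)^p-u^p+pu^{p-1}y$. For $a>0$ define
$$X_k=\frac1n\sum_i(aH_i)^{\otimes k},\qquad\Delta=p[X_1]>0,$$
$$F=\sum_{k=2}^p(-1)^k\binom pk[X_k]=\frac1n\sum_{i,z,z'}\phi(z^Tz',\,a\,z^TH_iz').$$
Taylor's formula gives
$$\phi=p(p-1)y^2\int_0^1(1-s)(u-sy)^{p-2}ds,\qquad y\,\partial_y\phi-\phi=p(p-1)y^2\int_0^1s(u-sy)^{p-2}ds.$$
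Both integrals are homogeneous of degree $p-2$ in $(u,y)$ and positive on the unit circle. Hence $|u^{p-k}y^k|\le C\phi$ for $2\le k\le p$, and $y\,\partial_y\phi\ge(1+c)\phi$. Consequently,
$$[X_k]\le CF\quad(2\le k\le p),\qquad F(sa)\ge s^{1+c}F(a)\quad(s\ge1).\tag2$$

Let $r(a)=\sup_vF/\Delta$. Since $H\succ0$, this is a supremum of polynomials in $a$ of bounded degree with bounded coefficients, so it is continuous. By (2) it is positive, and $r(sa)\ge s^cr(a)$ for $s\ge1$. Thus $r(a_*)=1$ for a unique $a_*$. Set $\kappa_p=1/a_*$.

*Step 2: the tensors are controlled by the sharpness.* We claim that
$$\|X_k\|\le Ca\lambda\qquad(1\le k\le p,\ a\le2a_*).\tag3$$
By homogeneity it suffices to treat $a=a_*$. The case $k=1$ is clear. For $k=p$, we have $[X_p]\le CF\le C\Delta\le Cpa\lambda\|v\|^2$ for all $v$. Lemma 2, applied to $aH_i$ with $i$ uniform, gives (3).

Now apply Lemma 2 to $I-aH_i$ with $i$ uniform. Its quadratic form is $\|v\|^2-\Delta+F\le\|v\|^2$. So the $p$-th moment of the products has growth rate at most one, and therefore so does the second moment. Lemma 2 at order two gives
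$$I-a(H\otimes I+I\otimes H)+X_2\preceq I,$$
and hence $\|X_2\|\le2a\lambda$. For $2\le k\le p$ and independent uniform indices $i_t$,
$$\operatorname{tr}\big[(X_k)^m\big]=\mathbb E\big(a^m\operatorname{tr}[H_{i_1}\cdots H_{i_m}]\big)^k\le\operatorname{tr}\big[(X_2)^m\big]+\operatorname{tr}\big[(X_p)^m\big].$$
Taking $m$-th roots and letting $m\to\infty$ gives $\|X_k\|\le\max\{\|X_2\|,\|X_p\|\}$. This proves (3).

*Step 3: mini-batches.* Let $\eta=aB$, with $a\le2a_*$ and $\eta\lambda\le1$. We have
$$\langle v,\mathbb E\hat J^{\otimes p}v\rangle=\sum_{k=0}^p(-a)^k\binom pk\sum_{i_1,\dots,i_k}\mathbb E[\xi_{i_1}\cdots\xi_{i_k}]\,[H_{i_1}\otimes\dots\otimes H_{i_k}].$$
Group the tuples by their pattern of equal indices. The constant tuples of length $k\geq 1$ contribute $B(F-\Delta)$ in total.

Consider a pattern with $b\ge2$ blocks, of sizes $k_1,\dots,k_b$. The brackets are nonnegative, so for an upper bound we may drop the requirement that different blocks carry different indices. Apart from the binomial coefficient, the pattern therefore contributes at most
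$$B^b[X_{k_1}\otimes\dots\otimes X_{k_b}]\le B[X_{k_1}]\prod_{l\ge2}B\|X_{k_l}\|\le C\eta\lambda\,B(F+\Delta)$$
in absolute value, by (2) and (3). Hence
$$\big|\langle v,\mathbb E\hat J^{\otimes p}v\rangle-\|v\|^2-B(F-\Delta)\big|\le C_0\,\eta\lambda\,B(F+\Delta).\tag4$$

*Step 4: the threshold.* Put $x=Ba_*\lambda$ and $\delta=2C_0x$. First suppose $x\le x_0$, for a small constant $x_0$. Then
$$s=\Big(\frac{1+2\delta}{1-2\delta}\Big)^{1/c}\le1+Cx\le2.$$
At $a=a_*/s$, every $v$ has $F/\Delta\le\frac{1-\delta}{1+\delta}$. So $\chi_p\le0$, by (4) and Lemma 2. At $a=sa_*$, some $v$ has $F/\Delta>\frac{1+\delta}{1-\delta}$, so $\chi_p>0$. By Lemma 1, $\eta_p(B)/(Ba_*)\in[1/s,s]$. Therefore
$$\Big|\frac1{\eta_p(B)}-\frac{\kappa_p}B\Big|\le\frac{s-1}{Ba_*}\le C\lambda.$$

Now suppose $x>x_0$, so that $\kappa_p/B\le\lambda/x_0$. Take $\eta=c_1/\lambda$, which gives $a\le c_1a_*/x_0$. For a small constant $c_1$ we have $r(a)\le1/2$ and $C_0c_1\le1/3$. Then (4) gives $\chi_p\le0$, so $1/\eta_p(B)\le\lambda/c_1$. Both terms are at most $C\lambda$, and the bound holds in this case too.

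The law (1) follows by the triangle inequality. ∎

**Proof of Theorem 2**

Since $\eta_p$ is nonincreasing in $p$, we may assume $p\ge1$, provided that for $p<2$ we prove the upper bound for $\eta_0$.

*Step 1: the data.* Put $\gamma=\log(1+\epsilon/2)$ and $\omega=\log(24e/\epsilon)$. Let $C_1=C_1(p)$ bound $\mathbb E(1+Z)^{p-1}$ over all binomial variables $Z$ of mean at most one. Choose the following, in order.

1. A rational $\beta\in(0,\frac{\epsilon}{2M}]$ with $6(C_1\beta)^{1/p}<\epsilon$ and $M\beta(2+\log(2eM))\le\gamma/4$.
2. An even $K$ with $2(\gamma+\omega)e^{-\beta K/2}\le\gamma/4$ and $p\gamma K-p\log(2eM)+\log\beta\ge\gamma(K+1)/2$.
3. Numbers $\mu_r,c_r$ from Lemma 5. Put $g_\eta(k)=\sum_r|c_r|(1-\eta\mu_r)^k$. For $\eta\le3$ we have $|f_\eta(k)|\le g_\eta(k)\le g_\eta(0)$.
4. A number $\tau>0$ with $\tau\sum_kg_{\eta_-}(k)\le1/8$, and then $N,A,D$ from Lemma 4.
5. An integer $R$, large enough for the steps below.

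Work in $\bigoplus_r\mathbb R^N$, and define
$$\Lambda=\bigoplus_r\mu_rI_N,\qquad Q=I-\eta\Lambda,\qquad x_i=\bigoplus_r(c_rA+|c_r|D)^{1/2}e_i\quad(i\in[N]).$$
Put $\bar x=\max_i\|x_i\|$. By construction,
$$x_l^TQ^kx_i=f_\eta(k)A_{li}+g_\eta(k)D_{li}.\tag5$$

Let $q_0=\beta/N$ and $\zeta\in[0,1]^N$. The data set has $N$ *heavy* samples, with weights $q_0\zeta_ix_ix_i^T$. For each coordinate vector $e$, with $\Lambda e=\mu e$, it also has $R$ *light* samples with weight $\frac\mu Ree^T$. At $q=jq_0$, a step is
$$\hat J_t=\hat Q_t-\frac\eta j\sum_{i\in\mathcal S_t}\zeta_ix_ix_i^T,\qquad\hat Q_t=I-\eta\hat\Lambda_t.$$
Here $\mathcal S_t$ is the set of heavy samples drawn. The diagonal matrix $\hat\Lambda_t$ is independent of $\mathcal S_t$, and has entries $\mu\operatorname{Bin}(R,q)/(qR)$. As $R\to\infty$, it converges to $\Lambda$ in every moment.

Bounding by row sums gives $\|A\|\le\|D\|\le N\tau$. By (5) with $k=0$, the sum of the heavy weights has norm at most $2q_0g_\eta(0)N\tau\le\beta$. Thus $\lambda_1(H)\le\epsilon/2+\beta\le\epsilon$.

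*Step 2: stability for every $\zeta$.* Let $\eta=\eta_-$ and $j=1$, and first replace each $\hat Q_t$ by $Q$. Expand $\Pi_T$ according to the times $t_1<\dots<t_m$ at which the heavy term is chosen. Let $k_0,\dots,k_m$ be the lengths of the runs of $Q$ before, between and after these times. For $m\ge1$, the corresponding term has norm at most
$$2^m\bar x^2\|Q\|^{k_0+k_m}\sum_{i_1\in\mathcal S_{t_1},\dots,i_m\in\mathcal S_{t_m}}\ \prod_{s=1}^{m-1}|x_{i_{s+1}}^TQ^{k_s}x_{i_s}|.$$
By Hölder's inequality, the $p$-th power of the sum is at most $\prod_s|\mathcal S_{t_s}|^{p-1}$ times the sum of the $p$-th powers. We also have
$$\mathbb E\big[|\mathcal S_t|^{p-1}1_{i\in\mathcal S_t}\big]\le\frac{C_1\beta}N,\qquad\Big(\frac1N\sum_l|x_l^TQ^kx_i|^p\Big)^{1/p}\le h(k):=|f_{\eta_-}(k)|+\tau g_{\eta_-}(k).$$
Take expectations, and sum over $i_m,\dots,i_1$ in turn. With $b=2(C_1\beta)^{1/p}$, the $L^p$ norm of the term is at most
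$$\bar x^2\|Q\|^{k_0+k_m}\,b^m\prod_{s=1}^{m-1}h(k_s).$$
Now $\|Q\|<1$ and $b\sum_kh(k)\le3b/\epsilon<1$. So these bounds, which do not depend on $\zeta$, are summable over all $m,k_0,\dots,k_m$. The term with $m=0$ has norm $\|Q\|^T$. Hence some $T$ has $\|\Pi_T\|_{L^p}\le1/2$ for all $\zeta$.

Fix this $T$ and restore the $\hat Q_t$. The change in $\Pi_T$ tends to zero in $L^p$ as $R\to\infty$, uniformly in $\zeta$. For large $R$ we therefore have $\chi_p<0$. By Lemma 1,
$$\chi_p<0\quad\text{for all }\eta\le2-\epsilon,\ q\ge q_0,\ \zeta\in[0,1]^N.\tag6$$

*Step 3: isolating one path.* Fix $j\in[M]$, and let $\eta\in\mathcal I$. Now let $t_1<\dots<t_m$ be all the times up to $T$ with $\mathcal S_t\ne\emptyset$, and put $i_s=\min\mathcal S_{t_s}$. Set $t_0=0$, $t_{m+1}=T+1$ and $i_0=1$. Let $i_{m+1}$ be an independent uniform index in $[N]$.

For $0\le s\le m$, call the $k_s$ steps strictly between $t_s$ and $t_{s+1}$ a *link*. Define
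$$Y_s=x_{i_{s+1}}^T\hat Q_{t_{s+1}-1}\cdots\hat Q_{t_s+1}x_{i_s},\qquad P=x_{i_{m+1}}^T\Pi_Tx_{i_0}.$$
Then $|P|\le\bar x^2\|\Pi_T\|$. Given the batches and $i_{m+1}$, the quantity $P$ is a polynomial in $\zeta$.

Order monomials lexicographically, with $\zeta_1>\dots>\zeta_N$. In the expansion of $P$, the largest possible monomial is $\prod_{s=1}^m\zeta_{i_s}$. It arises only by choosing sample $i_s$ at every time $t_s$, so its coefficient is $(-\eta/j)^m\prod_sY_s$. For uniform $\zeta$, Lemma 3(i) gives
$$\exp\mathbb E_\zeta\log|P|\ge\Gamma:=(eM)^{-m}\prod_{s=0}^m|Y_s|.\tag7$$
This is trivially true if the coefficient vanishes.

Call step $t$ *typical* if $\|\hat\Lambda_t-\Lambda\|\le\delta$. Choose $\delta>0$, independently of $R$, so that every link of at most $K$ steps, all typical, satisfies
$$|Y_s-x_{i_{s+1}}^TQ^{k_s}x_{i_s}|\le1/8\quad\text{for all }\eta\in\mathcal I.\tag8$$
Call such a link *good*, and all other links *bad*. For every $j\in[M]$, a step is atypical with probability at most $\pi_R$, where $\pi_R\to0$.

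*Step 4: almost sure divergence when $p<2$.* Here $A_{li}=\pm1$ and $D=\sqrt NI$ with $N\ge4$. So (5) gives $|x_l^TQ^kx_i|\ge|f_\eta(k)|$ for all $l,i$. By Lemma 5 and (8), a good link has
$$|Y_s|\ge(\eta-1)^{k_s}-\tfrac38\ge\tfrac12e^{\gamma k_s}.$$
For any link, $Y_s$ is a polynomial in $\eta$ of degree at most $k_s$, whose value at zero has modulus at least $3/4$. Let $\eta$ be uniform on $\mathcal I$. Lemma 3(ii) gives $\mathbb E_\eta\log|Y_s|\ge-\log2-\omega k_s$. If $U$ is the number of steps in bad links, then
$$\mathbb E_\eta\log\Gamma\ge\gamma(T-m)-m\log(2eM)-\log2-(\gamma+\omega)U.$$

We have $\mathbb Em\le M\beta T$. A step in a link longer than $K$ is immediately preceded or followed by $K/2$ steps without a heavy sample. A step in any other bad link is within distance $K-1$ of an atypical step. Hence $\mathbb EU\le T(2e^{-\beta K/2}+2K\pi_R)$.

By (7) and the choices of $\beta$ and $K$, for large $R$,
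$$\liminf_{T\to\infty}\ \mathbb E_{\zeta,\eta}\,\frac1T\,\mathbb E\log\|\Pi_T\|\ge\gamma/4.$$
The quantities $\frac1T\log\|\Pi_T\|$ are uniformly bounded above. This justifies both the exchange of integrals and the reverse Fatou lemma, which gives $\mathbb E_{\zeta,\eta}\chi_0\ge\gamma/4$. So for some $\zeta=\zeta^{(j)}$, we have $\chi_0>0$ on a subset of $\mathcal I$ of positive measure.

*Step 5: moment divergence when $p>2$.* Fix $\eta=2+\epsilon$. For an integer $m$, let $T=m(K+1)+K$. Consider the event that every step is typical, exactly one heavy sample is drawn at each multiple of $K+1$, and none is drawn at other times. Its probability is at least $\beta^me^{-2M\beta T}(1-\pi_R)^T$.

Conditional on this event, $i_1,\dots,i_{m+1}$ are independent, uniform, and independent of the $\hat Q_t$. Fix $i_s$ and the $\hat Q_t$. By (5), (8) and Lemmas 4 and 5,
$$\Big(\frac1N\sum_{i_{s+1}}|Y_s|^p\Big)^{1/p}\ge|f_\eta(K)|-\tau g_\eta(K)-\tfrac18\ge\tfrac12e^{\gamma K}.$$
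Average over $i_{m+1},\dots,i_1$ in turn. For large $R$,
$$\liminf_{m\to\infty}\frac1T\log\mathbb E\Gamma^p\ge\frac{p\gamma K-p\log(2eM)+\log\beta}{K+1}-2M\beta+\log(1-\pi_R)>0.$$

Put $Z(\zeta)=\mathbb E|P|^p$. Some realization of $P$ is a nonzero polynomial, so $\log Z$ is integrable. By Jensen's inequality,
$$\mathbb E\exp\mathbb E_\zeta\log\big(|P|^p/Z\big)\le\mathbb E\,\mathbb E_\zeta\big(|P|^p/Z\big)=1.$$
With (7), this gives $\mathbb E_\zeta\log Z\ge\log\mathbb E\Gamma^p$. The reverse Fatou lemma now yields $\mathbb E_\zeta\chi_p>0$. So $\chi_p>0$ for some $\zeta=\zeta^{(j)}$.

*Step 6: one problem for all $j$.* Place the data sets with parameters $\zeta^{(1)},\dots,\zeta^{(M)}$ on orthogonal subspaces. Append zero weights until $B_0=q_0n$ is an integer, and set $H_i=nW_i$. This is a least squares problem with $\lambda_1(H)\le\epsilon$ and $B_0\le\epsilon n/M$, and its dynamics are block diagonal. At batch size $jB_0$, every block is stable for $\eta\le2-\epsilon$ by (6). Block $j$ is unstable for some $\eta\le2+\epsilon$ by Step 4 or Step 5. ∎

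**Proof of Theorem 3**

Write $n=2R+2$. Take two weights $x_\pm x_\pm^T$ with $x_\pm=\sqrt{2/5}\,(1,\pm\sqrt2)$, together with $R$ copies each of $\frac1Re_1e_1^T$ and $\frac2Re_2e_2^T$. Then $H=\operatorname{diag}(9/5,18/5)$. Moreover,
$$6n/5\le\max_i\lambda_1(H_i)\le\lambda_1(S)\le\|S\|_F=n\|H\|_F\le27n/5,$$
so $1\le\sigma\le5$.

*The second moment.* If $\eta\le2q/\lambda_1(H)=5q/9$, every realization of $\hat J$ is a contraction. So $\eta_1\ge\eta_2\ge5q/9$. For $z=x_+/\|x_+\|$,
$$\mathbb E(z^T\hat Jz)^2\ge1-\frac{36}5\eta+\frac{36}{25}\frac{\eta^2}q.$$
This exceeds one for $\eta>5q$, so $\eta_2\le5q$ by Lemma 2.

Since $5q/9\le\eta_1\le5/9$, it remains to bound $\eta_1$ when $q$ is below a small absolute constant. Use the coordinates $u=(\sqrt{2/5}\,w_1,\sqrt{4/5}\,w_2)$. A step becomes
$$u'=\hat Qu-\frac\eta q\sum_\pm\xi_\pm(u_1\pm u_2)y_\pm,\qquad y_\pm=(2/5,\pm4/5),\qquad\hat Q=I-\eta\hat\Lambda.$$
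Here $\hat\Lambda$ is diagonal, is independent of $\xi_\pm$, and has mean $\Lambda=\operatorname{diag}(1,2)$. Since $qR\ge1/4$, we have $\mathbb E\|\hat\Lambda\|^2\le C$. We will use the identity $\sum_\pm|u_1\pm u_2|=2\|u\|_\infty$.

*Lower bound on $\eta_1$.* Define the norm
$$V(u)=\max_{0\le s\le1}\big(2s|u_1|+(1-s^2)|u_2|\big)=\begin{cases}|u_2|+u_1^2/|u_2|,&|u_2|>|u_1|,\\2|u_1|,&\text{otherwise.}\end{cases}$$
It is nondecreasing in $|u_1|$ and $|u_2|$, and $V(y_\pm)=1$. Away from zero its gradient is locally Lipschitz, and $\nabla V(u)^T\Lambda u=2\|u\|_\infty$.

Normalize $V(u)=1$. Then $V(u+h)\le1+\nabla V(u)^Th+C\|h\|^2$ for all $h$, so
$$\mathbb EV(\hat Qu)\le1-2\eta\|u\|_\infty+C\eta^2.$$
By symmetry, assume $u_1,u_2\ge0$. If $\eta\ge5q/2$, then $0\le u\le\frac\eta q(u_1+u_2)y_+$ coordinatewise. By monotonicity of $V$,
$$V\Big(\hat Qu-\frac\eta q(u_1+u_2)y_+\Big)\le\frac\eta q(u_1+u_2)+V(\hat Qu-u).$$
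Use this bound when $\xi_+=1$, and the triangle inequality for the $\xi_-$ term. We get
$$\mathbb EV(u')\le(1-q)\,\mathbb EV(\hat Qu)+q\,\mathbb EV(\hat Qu-u)+2\eta\|u\|_\infty\le1-q+C(\eta^2+q\eta).$$
Take $\eta=c\sqrt q$ with $c$ small. The right side is then at most one, and $\eta\ge5q/2$ holds for small $q$. So $\chi_1\le0$, and $\eta_1\ge c\sqrt q$ by Lemma 1.

*Upper bound on $\eta_1$.* For small $\eta$, put $Q=I-\eta\Lambda$ and define the norm
$$V_\eta(u)=2\eta\sum_{k\ge0}\|Q^ku\|_\infty.$$
Then $V_\eta(u)=V_\eta(Qu)+2\eta\|u\|_\infty$ and $V_\eta(u)\le2\|u\|_\infty$. For every $k$,
$$\alpha:=V_\eta(y_\pm)=\frac{4\eta}5\sum_{l\ge0}\max\{(1-\eta)^l,\,2(1-2\eta)^l\}\ge\frac45\Big(1-(1-2\eta)^k+(1-\eta)^k\Big).$$
Choose $k=\lceil(\log2)/\eta\rceil$, and put $s=(1-\eta)^k=\frac12+O(\eta)$. Since $(1-2\eta)^k\le s^2(1-\eta^2)^k\le s^22^{-\eta}$, for small $\eta$ we have
$$\alpha\ge\tfrac45\big(1+s-s^2+s^2(1-2^{-\eta})\big)=1+\tfrac{\log2}5\,\eta+O(\eta^2)\ge1+\tfrac\eta{10}.$$

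Apply Jensen's inequality to $\hat Q$, and discard the event $\xi_+=\xi_-=1$. This gives
$$\begin{aligned}\mathbb EV_\eta(u')&\ge(1-q)^2V_\eta(Qu)+q(1-q)\sum_\pm\Big(\frac{\eta\alpha}q|u_1\pm u_2|-V_\eta(Qu)\Big)\\&\ge(1-4q)\big(V_\eta(Qu)+2\eta\alpha\|u\|_\infty\big)\\&\ge(1-4q)(1+\eta^2/10)\,V_\eta(u).\end{aligned}$$
For $\eta=10\sqrt q$ and small $q$, the last factor exceeds one. Hence $\chi_1>0$ and $\eta_1\le10\sqrt q$. ∎

## B Result of Dexter et al. (2024)

Theorem 1 of Dexter et al. assumes
$$\eta\,\lambda_1(H)>\min\big\{2,\ \sigma\,(n/B-1)^{-1/2}\big\},$$
and its proof shows that $\mathbb E\|\Pi_T\|_F^2\to\infty$. Their Theorem 2 shows that this condition is optimal up to constants when $\sigma$ and $n/B$ are bounded.

The conclusion of their Theorem 1 is stated as $\mathbb E\|\Pi_T\|\to\infty$, which does not hold in general. Take $d=1$, $n=100$, $B=\eta=1$, $H_1=11$, and $H_i=1/2$ for $i>1$. Then $\sigma=5.5$ and $\lambda_1(H)=0.605>\sigma/\sqrt{99}$. With $Z\sim\operatorname{Bin}(99,0.01)$, however,
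$$\mathbb E|\hat J|\le0.11+\big(\mathbb E(1-Z/2)^2\big)^{1/2}<0.82.$$
Their condition is thus a sufficient condition for mean-square divergence. Our Theorem 3 gives a problem on which it is also, up to constants, the exact first-moment boundary.
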